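# Trees and Gaussians: When Is Linear Response Exact?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Loopy Belief Propagation, Linear Response, Exact Inference, Characterization of the Gaussian Distribution

## Abstract

Linear response turns the marginals of belief propagation (BP) into estimates of covariances and higher cumulants. These estimates are known to be exact on trees and in Gaussian models. We ask whether there is a third case, and whether inexact estimates can at least be the cumulants of some other distribution. For positive discrete factor graphs both answers are negative: if the cumulants at a single fixed point belong to any distribution on the states, then the graph, with product factors split, is a forest. For Ising models without field, cumulants up to order four already force this, while order three does not. For real variables we prove a converse to the theorem of Weiss and Freeman. In a class of smoothly interacting models that includes bilinear couplings with arbitrary node measures, BP computes exact means under all Gaussian evidence only on trees and in Gaussian models. If only the biases may vary, a third, non-Gaussian family does exist.

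## 1 Introduction

Belief propagation (BP) comes with two classical guarantees. On a tree it computes exact marginals [7]. In a Gaussian model its fixed points have exact means, whatever the graph [11, 14]. Welling and Teh [16] differentiated the output of BP with respect to the node potentials to estimate covariances between arbitrary nodes. Their linear response (LR) estimates inherit both guarantees (theorems 5 and 7 of [16]). Behind the method lies a stronger idea: the Bethe approximation is treated as a cumulant generating function, so further derivatives estimate cumulants of every order.

This raises two questions. Are trees and Gaussians the only exact cases? And when the estimates are wrong, can they still be the cumulants of some distribution, so that BP performs exact inference in a model other than the one it was given? An expansion in weak couplings shows that a typical loopy model has errors. It does not settle these questions for a given model, because contributions of different loops can cancel. Our results hold for each fixed choice of interactions, however strong or frustrated.

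The closest earlier work describes the error of BP without deciding when it vanishes for all evidence. There are exact expressions for a single loop [13] and for general graphs [1, 12], and corrections in terms of correlations between the neighbors of a node [6, 17]. The disagreement between LR variances and the variances of the beliefs is well known, and has been used to build better approximations [9, 10, 18]. That exact means give exact LR covariances is also exploited in variational Bayes [3]. The opposite of our second question, namely which true marginals can be produced by BP, is studied in [8]. To our knowledge the converses proved here are new.

Sections 2 and 3 fix notation. Section 4 treats discrete models, including the conditioning estimate of [16], and section 5 gives a test of order four for Ising models. Section 6 contains the converse for real variables, and section 7 shows that its assumption on the evidence cannot be reduced to biases. We discuss the remaining cases in section 8.

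## 2 Factor Graphs

Let $V$ index $N$ variables. Until section 6, each $x_i$ lies in a finite set $\mathcal X_i$ with at least two elements, and

$$P_z(x)=\frac1{Z(z)}\prod_\alpha\psi_\alpha(x_\alpha)\prod_i z_i(x_i),\qquad z_i=\psi_i\,e^{\theta_i}. \tag{1}$$

The factors $\psi_\alpha$ are positive and fixed. We call $z$ the *evidence*. The BP equations and beliefs are

$$n_{i\alpha}\propto z_i\prod_{\beta\ni i,\ \beta\ne\alpha}m_{\beta i},\qquad m_{\alpha i}\propto\sum_{x_{\alpha\setminus i}}\psi_\alpha\prod_{j\in\alpha\setminus i}n_{j\alpha}, \tag{2}$$

$$b_i\propto z_i\prod_{\alpha\ni i}m_{\alpha i},\qquad b_\alpha\propto\psi_\alpha\prod_{i\in\alpha}n_{i\alpha}. \tag{3}$$

The normalized messages $m_{\alpha i}$ lie in a compact set of positive vectors that does not depend on $z$. Fixed points therefore exist, by Brouwer's theorem. As $z_y$ tends to the indicator of a state $a$, any sequence of fixed points has a subsequence converging to a fixed point of the model in which $x_y$ is *clamped* to $a$.

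A factor that is a product of functions of disjoint sets of variables can be split into pieces, and a piece with one variable can be absorbed into a node potential. This leaves the node beliefs unchanged, and $b_\alpha$ is the product of the beliefs of its pieces. We may thus assume that every factor is *prime*: it has at least two variables and cannot be split.

Two variables *interact* in a positive function if its logarithm has a nonzero mixed difference in them, for some values of the other variables. A positive function factorizes over the components of its interaction graph. Hence a factor with at least two variables is prime exactly when that graph is connected.

## 3 Linear Response

We parametrize fixed points by their node beliefs, as in [15, 16]. Let $\mathcal B$ be the set of all positive node beliefs, a product of open simplices.

**Lemma 1** *Each $b\in\mathcal B$ is the belief vector of exactly one pair of positive evidence $z(b)$ and BP fixed point, up to normalization. This pair is a real analytic function of $b$.*

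**Proof:** For each $\alpha$, consider

$$\log\sum_{x_\alpha}\psi_\alpha(x_\alpha)e^{\sum_{i\in\alpha}\lambda_i(x_i)}-\sum_{i\in\alpha}b_i\cdot\lambda_i .$$

Modulo constants in each $\lambda_i$, this function is coercive with positive definite Hessian. Its minimizer is therefore unique and analytic in $b$. The messages $n_{i\alpha}=e^{\lambda_i}$ are the only ones for which $b_\alpha$ has marginals $b_i$. Equations (2, 3) then hold exactly when $m_{\alpha i}\propto b_i/n_{i\alpha}$ and $z_i\propto b_i/\prod_\alpha m_{\alpha i}$. $\square$

Since $\mathcal B$ is connected, an analytic identity that holds near one fixed point holds at all fixed points, for all positive evidence.

Write $d_i$ for the number of factors containing $i$, and take equality in the first formula of (2). The Bethe partition function of a fixed point is

$$Z_B=\prod_\alpha\Big(\sum_{x_\alpha}\psi_\alpha\prod_{i\in\alpha}n_{i\alpha}\Big)\prod_i\Big(\sum_{x_i}z_i\prod_{\alpha\ni i}m_{\alpha i}\Big)^{1-d_i}. \tag{4}$$

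It is homogeneous of degree one in each $z_i$.

Call a fixed point *nondegenerate* if the map from $b$ to the normalized $z(b)$ has an invertible derivative there. This is the condition under which LR is defined. Place such a fixed point at $\theta=0$. It extends to an analytic branch, on which $\partial\log Z_B/\partial\theta_i(x_i)=b_i(x_i)$ [16, 19]. The *LR cumulants* are the derivatives of $\log Z_B$. In particular, the LR covariance is

$$C_{ij}(x_i,x_j)=\frac{\partial b_j(x_j)}{\partial\theta_i(x_i)}. \tag{5}$$

The *conditioning estimate* of [16] is $b(x_i\mid x_j)\,b_j(x_j)$, where $b(\cdot\mid x_j)$ comes from a BP fixed point with $x_j$ clamped. It is *symmetric* if it equals $b(x_j\mid x_i)\,b_i(x_i)$ for all $i\ne j$ and all states.

## 4 Exactness in Discrete Models

**Theorem 1** *Consider a model (1) with prime factors, and any nondegenerate fixed point. The following are equivalent.*

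*(a) The factor graph is a forest.*

*(b) For all $\theta$ near $0$, $C$ is the true covariance.*

*(c) The LR cumulants of all orders at $\theta=0$ are the cumulants of the state indicators under some distribution on $\prod_i\mathcal X_i$.*

*(d) For all $\theta$ near $0$ and all $i$, $C_{ii}=\operatorname{diag}(b_i)-b_ib_i^T$.*

*(e) For every positive evidence, some fixed point has exact node beliefs.*

*(f) For every positive evidence, the fixed points can be chosen so that the conditioning estimate is symmetric.*

Conditions (c), (d) and (f) make no reference to the true distribution. They ask only that the algorithm agree with itself.

On a forest BP has a unique fixed point, which is exact, also after clamping. So (a) implies all the other conditions. We prove the converses in two stages.

### 4.1 From Consistency to Exactness

**Proof that each of (b), (c), (d) implies (e):** Let $p(z)$ denote the true node marginals. Under (b), the analytic function $b-p(z(b))$ is constant on an open set, hence on $\mathcal B$. When $z$ tends to the indicator of a configuration, both terms tend to that indicator. The constant is therefore zero, which gives (e).

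Under (c), $\log Z_B$ agrees near $0$, up to a constant, with the cumulant generating function of a distribution on the states, because both are analytic. This gives (d).

Condition (d) says that all second derivatives of $Z_B$ within one block $z_i$ vanish. By homogeneity, on the branch,

$$Z_B=\sum_xQ(x)\prod_iz_i(x_i)$$

for some real coefficients $Q(x)$. By lemma 1 this identity holds at all fixed points. Let $z$ tend to the indicator of $x$. The messages cancel from (4), which leaves $Q(x)=\prod_\alpha\psi_\alpha(x_\alpha)$. Thus $Z_B=Z$, so (b) holds and hence (e). $\square$

### 4.2 From Exactness to Forests

Clamping may destroy a cycle, since an interaction can be present for only some states of the other variables. We therefore cannot reduce to a single loop. Instead we count poles.

**Proof that (e) implies (a):** We use induction on $N$, the case $N=1$ being trivial. Fix a variable $y$. We show that no cycle passes through it.

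By compactness, (e) is inherited when $x_y$ is clamped to any state $a$. After splitting its factors, the clamped model is then a forest. Let $\Gamma_a$ be the graph on $V\setminus y$ joining variables that interact in some clamped factor. Its components $T$ are the variable sets of the trees, and the clamped partition function is, up to a positive constant,

$$Z^a=\prod_TZ_T .$$

Here $Z_T$ is linear and homogeneous in each $z_i$ with $i\in T$.

Each $Z_T$ is an irreducible polynomial. Indeed, its factors would be homogeneous in each $z_i$, so a factorization would split the weight on $T$ into functions of disjoint sets of variables. But two variables of a tree share at most one factor, so their interaction cannot cancel, and the interaction graph of this weight is connected.

For $\alpha\ni y$ define

$$r_\alpha^{aa'}=\psi_\alpha(a',\cdot)/\psi_\alpha(a,\cdot),$$

and let $D_\alpha(a,a')$ be the set of variables on which this ratio depends. We will use the following observation twice.

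$(*)$ A variable outside $D_\alpha(a,a')$ interacts with the same variables in $\psi_\alpha(a,\cdot)$ as in $\psi_\alpha(a',\cdot)$.

*Step 1. For any $a,a'$, a component $T$ of $\Gamma_a$ meets $D_\alpha(a,a')$ for at most one $\alpha$.*

Exactness of $b_y$ gives $\prod_\alpha m_{\alpha y}(a')/m_{\alpha y}(a)=Z^{a'}/Z^a$. Letting $z_y$ tend to the indicator of $a$, we obtain

$$\prod_{\alpha\ni y}R_\alpha=\frac{Z^{a'}}{Z^a},\qquad R_\alpha=\mathbb E_{b_\alpha}\big[r_\alpha^{aa'}\big]. \tag{6}$$

In this limit $b_\alpha$ is the product of the exact marginals of the pieces of $\psi_\alpha(a,\cdot)$. If $k_T$ of these pieces lie in $T$, then $R_\alpha$ is a nonzero polynomial divided by $\prod_TZ_T^{k_T}$. The numerator is homogeneous of degree $k_T$ in each $z_i$ with $i\in T$.

By degree, $Z_T$ divides the numerator at most $k_T$ times, and exactly $k_T$ times only if $R_\alpha$ is independent of $z_T$. At the indicator of a configuration $x$ we have $R_\alpha=r_\alpha^{aa'}(x)$. Hence no $R_\alpha$ has a zero along $Z_T$, and $R_\alpha$ has a pole along $Z_T$ whenever $T$ meets $D_\alpha(a,a')$. The right side of (6) has at most a simple pole along $Z_T$, which proves the claim.

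*Step 2. For fixed $a$ and $T$, this factor is the same for all $a'$.*

Suppose that $S=T\cap D_\alpha(a,a')$ and $S'=T\cap D_\beta(a,a'')$ are nonempty, with $\alpha\ne\beta$. Step 1 and the identity $r^{a'a''}=r^{aa''}/r^{aa'}$ give

$$S\subset D_\alpha(a',a''),\qquad S'\subset D_\beta(a',a'').$$

Take a shortest path from $S'$ to $S$ in $\Gamma_a$. By step 1, all its vertices except the last lie outside every $D_\gamma(a,a')$. By $(*)$ it is also a path in $\Gamma_{a'}$. This contradicts step 1 for the pair $(a',a'')$.

*Step 3. A component $T$ of $\Gamma_a$ meets at most one factor containing $y$.*

Let $\alpha\ni y$ contain $u\in T$. The set $D_\alpha=\bigcup_{a'}D_\alpha(a,a')$ consists of the variables that interact with $y$ in $\psi_\alpha$. Since $\psi_\alpha$ is prime, its interaction graph contains a path from $u$ to $D_\alpha$. A shortest such path avoids $y$, and each of its edges has an endpoint outside $D_\alpha$. By $(*)$ it lies in $\Gamma_a$. So $T$ meets $D_\alpha$, and step 2 allows only one such $\alpha$.

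Now suppose that a cycle passes through $y$. Follow it from one factor containing $y$ to the next such factor, moving away from $y$. The variables in between are joined by prime factors that do not contain $y$, so they lie in one component of $\Gamma_a$. This contradicts step 3. $\square$

**Proof that (f) implies (a):** We use induction on $N$ again, and let $N\ge2$. Condition (f) is inherited under clamping, so every clamped model is a forest after splitting. Thus $b(x_i\mid x_j)=P_z(x_i\mid x_j)$. Symmetry now reads $b_j(x_j)/p_j(x_j)=b_i(x_i)/p_i(x_i)$ for all states, which forces $b=p$. This is (e). $\square$

## 5 A Test of Order Four

In general, (c) cannot be replaced by a condition of bounded order. Take a cycle of length $N$ in which node $i$ holds two spins $(l_i,r_i)$, and couple $r_i$ to $l_{i+1}$. Then $Z$ is the trace of a product of $2\times2$ matrices, and $Z_B$ is the largest eigenvalue of that product (cf. [13]). With uniform node potentials, each of the $N$ matrices $e^{\theta_i(l,r)}$ is singular at $\theta=0$. The determinant of the product is thus $O(|\theta|^N)$, and all LR cumulants of order below $N$ are exact.

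For single spins without field, a loop shows itself much earlier. Consider

$$P(x)\propto\exp\Big(\sum_{\{j,k\}\in E}J_{jk}x_jx_k+\sum_j\theta_jx_j\Big),\qquad x_j=\pm1,$$

on a connected simple graph with all $J_{jk}\ne0$. Write $\mu_j$ for the mean of $b_j$, and $C_{jk}=\partial\mu_k/\partial\theta_j$.

**Theorem 2** *Suppose that the uniform fixed point at $\theta=0$ is nondegenerate. If*

$$C_{ii}=1-\mu_i^2+o(|\theta|^2) \tag{7}$$

*for even one node $i$, then the graph is a tree. In particular, if the graph has a cycle, no distribution on $\{\pm1\}^N$ has the LR cumulants of orders one to four.*

**Proof:** Let $\sigma_j^2=1-\mu_j^2$. For an edge $e=\{j,k\}$, let $\rho_e$ be the correlation coefficient of its belief and $R_e$ its $2\times2$ correlation matrix. The matrix formula for LR in section 6.2 of [16] gives

$$\frac{C_{ii}}{\sigma_i^2}=(H^{-1})_{ii},\qquad H=\sum_eR_e^{-1}+\operatorname{diag}(1-d_j), \tag{8}$$

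where each $R_e^{-1}$ is padded with zeros.

Put $u_e=\tanh J_e$. The edge belief is $\frac14[(1+\mu_jx_j)(1+\mu_kx_k)+\rho_e\sigma_j\sigma_kx_jx_k]$, and its odds ratio is $e^{4J_e}$. This gives

$$(\rho_e+\rho_e^{-1})\,\sigma_j\sigma_k=u_e+u_e^{-1}-2\mu_j\mu_k .$$

Hence $\rho_e=u_e+O(|\mu|^2)$, and the coefficient of $\mu_j\mu_k$ in $\rho_e$ is $2u_e^2/(1-u_e^2)\ne0$.

At $\mu=0$, let $c$ be column $i$ of $H^{-1}$, and set $(h^e_j,h^e_k)^T=R_e^{-1}(c_j,c_k)^T$. Differentiating (8) gives

$$\frac{\partial(H^{-1})_{ii}}{\partial\rho_e}=2h^e_jh^e_k .$$

By nondegeneracy, $\mu$ is a local coordinate. The monomial $\mu_j\mu_k$ occurs in no correlation coefficient other than $\rho_e$. So (7) implies that $c_i=1$ and that $h_j^eh_k^e=0$ on every edge.

If $h^e_k=0$, then $h^e_j=c_j$ and $c_k=u_ec_j$. By connectivity no entry of $c$ vanishes, so exactly one of $h_j^e,h_k^e$ is zero. Direct each edge towards the endpoint where $h^e$ vanishes. Row $j$ of the equation defining $c$ becomes

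$$\big(1-\operatorname{indegree}(j)\big)\,c_j=\delta_{ij}.$$

Thus $i$ has indegree zero and every other node has indegree one. The graph has $N-1$ edges and is a tree.

Finally, (7) involves only cumulants of order at most four, and every distribution on spins satisfies it. $\square$

Order four is optimal. On the complete graph with four nodes, give the three perfect matchings the values $u_e=\eta,\eta,u$, with $\eta>0$ small. By symmetry all $C_{ii}$ are equal at $\theta=0$. Iterating the linearized BP equations expresses $C_{ii}-1$ as the sum of $\prod u_e$ over nontrivial non-backtracking walks from $i$ to $i$. This sum is positive at $u=0$ and equals $-6\eta^3+O(\eta^4)$ at $u=-\eta$, so it vanishes in between. At such a point the distribution

$$\tfrac1{16}\Big(1+\sum_{j<k}C_{jk}x_jx_k\Big)$$

is positive and has the LR cumulants of orders one to three.

## 6 Exactness in Continuous Models

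We now let $x_i$ be real. Each node potential is a measure $\psi_i(dx_i)$ that integrates some Gaussian density. It need not have a density itself. Its closed support $\mathcal X_i$ has at least two points. The factors are $\psi_\alpha=e^{\phi_\alpha}$ with $|\alpha|\ge2$, where $\phi_\alpha$ is $C^2$ with bounded second derivatives.

We assume that two factors share at most one variable, as in any pairwise Markov random field. We also require one of the following conditions on the mixed derivatives $\partial_i\partial_j\phi_\alpha$, for distinct $i,j\in\alpha$.

**(I)** Each mixed derivative is nonzero on a dense set, and each $\mathcal X_i$ contains an interval.

**(II)** No mixed derivative vanishes anywhere.

For analytic pair potentials, the first part of (I) only says that each edge carries an interaction. Case (II) includes bilinear couplings with discrete, continuous or mixed node measures.

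*Gaussian evidence* replaces $\psi_i$ by the probability measure

$$z_i(dx)\propto e^{\theta_ix-t_ix^2/2}\,\psi_i(dx). \tag{9}$$

This is the effect of observing $x_i$ through Gaussian noise of precision $t_i$. In (2), the $n_{i\alpha}$ are now probability measures and $m_{\alpha i}$ is the corresponding integral.

Choose $K\ge1$ with $|\phi_\alpha|\le K(1+|x_\alpha|^2)$, and put $\Lambda=4KN$. A fixed point is *tempered* if all $\int e^{\Lambda x^2}dn_{i\alpha}$ are finite. For large precisions this includes every fixed point reached from constant messages, as the proof of lemma 2 shows.

We call the model *exact under Gaussian evidence* if there is a $t_*$ such that, for all $\theta\in\mathbb R^N$ and all $t_i>t_*$, some tempered fixed point has exact means. Differentiating these means then gives exact covariances and higher cumulants. We do not assume that the fixed point is unique, stable or continuous in the evidence.

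**Theorem 3** *A model in this class with a connected factor graph is exact under Gaussian evidence if and only if the factor graph is a tree or the model is Gaussian, meaning that it has a density whose logarithm is a polynomial of degree at most two.*

Thus a single non-Gaussian node destroys exactness, however far it lies from the nearest cycle. Throughout the proof we take $t_*$ so large that $\int e^{(2\Lambda-t_*/2)x^2}d\psi_i<\infty$ for all $i$.

### 6.1 Limits of Evidence

**Lemma 2** *Let a sequence of probability measures $(z_i)_{i\in V}$ converge weakly, with $r=\max_i\log\int e^{2\Lambda x^2}dz_i$ bounded. The messages of any tempered fixed points satisfy $|\log m_{\alpha i}(x)|\le\mathrm{const}+Kx^2$ uniformly along the sequence, and are locally equicontinuous. If each model in the sequence has a tempered fixed point with exact means, so does the limit.*

**Proof:** Let $s=\max_{i,\alpha}\log\int e^{\Lambda x^2}dn_{i\alpha}$. Jensen's inequality gives

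$$|\log m_{\alpha i}(x)|\le K(1+x^2)+(|\alpha|-1)Ks/\Lambda .$$

Since $\sum_{\alpha\ni i}(|\alpha|-1)\le N$, the sum of these bounds at node $i$ is at most $\Lambda(1+x^2)/4+s/4$. Inserting this into (2) and using Jensen's inequality again yields

$$s\le\Lambda/2+s/2+r .$$

So $s\le\Lambda+2r$. The same estimate shows that this bound is preserved by updates started from constant messages.

The message bound follows. The gradient of $\phi_\alpha$ grows at most linearly, so the derivatives of the messages are uniformly bounded on compact sets. Along a subsequence the $n_{i\alpha}$ converge weakly and the $m_{\alpha i}$ converge locally uniformly. The bounds on $r$ and $s$ give uniform integrability in the BP equations, in the means of the beliefs and in the true means, so all three pass to the limit. $\square$

We will use three such limits at a node $i$, each with $t=t_i\to\infty$.

*Clamping.* Let $a\in\mathcal X_i$ and $\theta_i=ta$. Every neighborhood of $a$ has positive measure, so $\int e^{-t(x-a)^2/2}d\psi_i=e^{-o(t)}$. For all $\delta,L>0$ it follows that

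$$\int_{|x-a|>\delta}e^{Lx^2}dz_i\le e^{-t\delta^2/2+o(t)}. \tag{10}$$

In particular, $z_i$ tends to the point mass at $a$.

*Probing.* Suppose also that $a$ is not isolated in $\mathcal X_i$. For every $\eta>0$ there are two disjoint closed intervals of positive measure within distance $\eta$ of $a$. Each has $z_i$-probability at least a constant times $e^{-t\eta^2/2}$. The variance $\varepsilon_t$ of $z_i$ is therefore $e^{-o(t)}$, and the left side of (10) is $o(\varepsilon_t)$.

*Two states.* Let $a,a'$ be the endpoints of a gap in $\mathcal X_i$. Choose $\theta_i$ so that the two sides of the gap have masses $1-\varepsilon$ and $\varepsilon$. Then $\theta_i/t$ tends to the midpoint of the gap, since otherwise one side would lose all its mass along a subsequence. The comparison used for (10) shows that $z_i\to(1-\varepsilon)\delta_a+\varepsilon\delta_{a'}$, with $r$ bounded.

### 6.2 A Characterization of the Gaussian

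An exponential family whose variance does not depend on its natural parameter is Gaussian; see [4] for many related characterizations. We need a version for the covariance of two unknown functions. The operator in the proof is the standard one from nonlinear filtering and stochastic localization [2, 5]. Primes denote derivatives in $\theta$, and dots derivatives in $t$.

**Lemma 3** *Let $X,f,g$ be real random variables, and tilt their joint law by $e^{\theta X-tX^2/2}$. Suppose that $1,f,g,fg$ are integrable for all $\theta\in\mathbb R$ and all $t$ in an open interval. Write $A=\mathbb Ef$ and $B=\mathbb Eg$. If $\operatorname{Cov}(f,g)=c(t)$ does not depend on $\theta$, then*

$$A'B'=-\dot c. \tag{11}$$

*If $A'B'$ is not identically zero, then $X$ is Gaussian under the tilted laws.*

**Proof:** Let $\mu=\mathbb EX$ and $v=\mu'=\operatorname{Var}X$, and define

$$\mathcal L=\partial_t+\tfrac12\partial_\theta^2+\mu\,\partial_\theta .$$

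Unnormalized expectations are annihilated by $\partial_t+\frac12\partial_\theta^2$, so normalized expectations are annihilated by $\mathcal L$. For smooth $F$ and $G$,

$$\mathcal L(FG)=F\mathcal LG+G\mathcal LF+F'G',\qquad\mathcal L(F')=(\mathcal LF)'-vF'. \tag{12}$$

Applying $\mathcal L$ to $\mathbb E[fg]-AB=c$ gives (11). We also get

$$\mathcal LA'=-vA',\qquad\mathcal LB'=-vB',\qquad\mathcal Lv=-v^2 .$$

Restrict to an interval on which $\dot c\ne0$, and put $w=A''/A'=-B''/B'$. Then $\mathcal L(A'B')=-(2v+w^2)A'B'$, so

$$2v+w^2=\kappa(t) \tag{13}$$

for some function $\kappa$. Next, $\mathcal L\log|A'|=-v-w^2/2=-\kappa/2$. Using (12) and $v'=-ww'$, we find

$$\mathcal Lw=-vw,\qquad\mathcal L(w')=(w^2-2v)w' .$$

Applying $\mathcal L$ to (13) gives $-2v^2-2vw^2+w'^2=\dot\kappa$, or equivalently

$$w'^2+\tfrac12w^4=\dot\kappa+\tfrac12\kappa^2=:E(t). \tag{14}$$

Applying $\mathcal L$ once more gives

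$$\dot E=-4vE+5w^2w'^2+w''^2. \tag{15}$$

Fix $t$, and suppose that $w'\ne0$ on an interval of $\theta$. There (14) implies $w''=-w^3$, and (15) becomes

$$\dot E+2\kappa E=7Ew^2-\tfrac32w^6 .$$

So $w$ takes finitely many values on that interval, a contradiction. Thus $w'=0$, and by (13) the variance $v$ does not depend on $\theta$. The cumulant generating function of $X$ is quadratic. $\square$

### 6.3 Opening a Loop

**Proof of theorem 3:** We begin with sufficiency. On a tree the exact messages are tempered, by induction from the leaves.

In a Gaussian model every mixed derivative $\partial_i\partial_j\phi_\alpha$ is constant, because no other factor contains both $i$ and $j$. Move all terms in a single variable into the nodes, and let $\tau_i$ be the resulting node precisions. For large $\tau_i$, the update of the precisions of Gaussian messages $n_{i\alpha}$ maps the box $\prod_{i,\alpha}[\tau_i-1,\tau_i]$ into itself. The update of their linear coefficients is then a contraction. So a Gaussian fixed point exists. It remains tempered when the terms are moved back, since they grow at most quadratically. Its means are exact [14]: the density is proportional to $\prod_\alpha b_\alpha\prod_ib_i^{1-d_i}$, and every term is stationary at the BP means.

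For necessity, suppose that the model is exact under Gaussian evidence and that the graph has a cycle. Call $a\in\prod_i\mathcal X_i$ *regular* if all mixed derivatives are nonzero at $a$ and, in case (I), every $a_i$ is interior to $\mathcal X_i$. Regular configurations exist. Fix one, and fix a variable $k$. We show that $x_k$ is Gaussian when all other variables are clamped to $a$.

*Step 1. Isolating a loop.*

The factor graph induced on a set of variables is obtained by clamping the others. Let $U\ni k$ be minimal such that its induced graph is connected and has a cycle. A connected graph with at least two vertices has two vertices that are not cut vertices. Applying this to the graph that joins variables sharing a factor, we find $y\ne k$ such that $T=U\setminus y$ is connected. By minimality $T$ induces a tree, so at least two factors containing $y$ meet $T$.

There are exactly two. If there were three, we could delete a variable other than $k$ from $T$ while keeping $T$ connected. That variable lies in at most one of the three factors, so a cycle would remain. Call the two factors $\alpha$ and $\beta$.

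Clamp all variables outside $U$ to $a$. By lemma 2, exact means persist. Define

$$M(\xi,\xi')=\int\exp\Big(\phi_\alpha(\xi,x)+\phi_\beta(\xi',x)+\sum_{\gamma\not\ni y}\phi_\gamma(x)\Big)\prod_{j\in T}z_j(dx_j), \tag{16}$$

where $\xi$ and $\xi'$ are the values given to $x_y$ in $\alpha$ and in $\beta$. Let $F=\partial\log M/\partial\theta_k$, the conditional mean of $x_k$ given $\xi,\xi'$.

Cutting $y$ into two leaves produces a tree. Give these leaves the node measures $n_{y\alpha}$ and $n_{y\beta}$ of a fixed point. The remaining messages then solve the BP equations of this tree. Consequently the probability measure

$$\pi(d\xi,d\xi')\propto M(\xi,\xi')\,n_{y\alpha}(d\xi)\,n_{y\beta}(d\xi')$$

has both marginals equal to $b_y$, and the BP mean of $x_k$ is $\int F\,d\pi$. With $p_y$ the true marginal of $x_y$, exactness gives

$$\int F(\xi,\xi)\,p_y(d\xi)=\int F\,d\pi,\qquad\int\xi\,p_y(d\xi)=\int\xi\,b_y(d\xi). \tag{17}$$

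*Step 2. A covariance that does not depend on $\theta_k$.*

In this step, covariances refer to the law of $x_T$ with all other variables clamped to $a$.

Suppose first that $a_y$ is not isolated, and probe $y$ at $a_y$, keeping the evidence on $T$ fixed. Consider the density of $p_y$ with respect to $z_y$, and that of $\pi$ with respect to $z_y\otimes z_y$. By lemma 2 they are locally equicontinuous and uniformly bounded by the exponential of a quadratic. By normalization and (10), their values at $a_y$ and $(a_y,a_y)$ tend to one. The function $F$ is $C^2$ and obeys the same kind of growth bound.

Expand $F$ to second order, with both arguments at the mean of $z_y$. The constant and linear terms cancel by (17). The region outside any fixed neighborhood of $(a_y,a_y)$ contributes $o(\varepsilon_t)$. In the quadratic terms, we may therefore replace $p_y$ by $z_y$ and $\pi$ by $z_y\otimes z_y$ at a cost of $o(\varepsilon_t)$, and the Taylor remainder is $o(\varepsilon_t)$ as well. Only the mixed term survives:

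$$0=\varepsilon_t\,\partial_\xi\partial_{\xi'}F(a_y,a_y)+o(\varepsilon_t).$$

Put $f=\partial_y\phi_\alpha(a_y,\cdot)$ and $g=\partial_y\phi_\beta(a_y,\cdot)$. Since $\partial_\xi\partial_{\xi'}\log M=\operatorname{Cov}(f,g)$ at $(a_y,a_y)$, we conclude that

$$\frac{\partial}{\partial\theta_k}\operatorname{Cov}(f,g)=0\quad\text{for all evidence on }T. \tag{18}$$

If $a_y$ is isolated, we are in case (II). Let $a'$ be an adjacent point of $\mathcal X_y$, and take $z_y=(1-\varepsilon)\delta_{a_y}+\varepsilon\delta_{a'}$. Equal means now imply $b_y=p_y$, so $m_{\alpha y}(\xi)m_{\beta y}(\xi)\propto M(\xi,\xi)$ on these two points. As $\varepsilon\to0$, both $n_{y\alpha}$ and $n_{y\beta}$ tend to $\delta_{a_y}$. The two incoming messages become proportional to $M(\xi,a_y)$ and $M(a_y,\xi)$, which gives

$$M(a',a_y)M(a_y,a')=M(a_y,a_y)M(a',a').$$

This says that $\operatorname{Cov}(f,g)=0$ for $f=\psi_\alpha(a',\cdot)/\psi_\alpha(a_y,\cdot)$ and $g=\psi_\beta(a',\cdot)/\psi_\beta(a_y,\cdot)$. So (18) holds with this choice of $f$ and $g$.

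*Step 3. Both $\mathbb Ef$ and $\mathbb Eg$ depend on $\theta_k$.*

By symmetry it suffices to treat $f$. Suppose that $\operatorname{Cov}(f,x_k)=0$ for all evidence on $T$. Take a shortest path $k=j_0,\dots,j_\ell$ in $T$ ending in $\alpha$, and clamp the rest of $T$ to $a$. What remains is a chain with pair potentials $\varphi_s(x_{j_{s-1}},x_{j_s})$, and $f$ becomes a function $f_\ell(x_{j_\ell})$.

The function $f_\ell$ is not constant on $\mathcal X_{j_\ell}$. Likewise, for each $s$ there are $\xi,\xi'\in\mathcal X_{j_{s-1}}$ such that

$$h_s=\exp\big(\varphi_s(\xi',\cdot)-\varphi_s(\xi,\cdot)\big)$$

is not constant on $\mathcal X_{j_s}$. Both facts follow from strict monotonicity, which holds near $a$ in case (I) and everywhere in case (II).

Define $f_{s-1}(\xi)=\mathbb E[f_s(x_{j_s})\mid x_{j_{s-1}}=\xi]$. This function is continuous, is $O(e^{2K\xi^2})$, and depends only on the evidence at $j_s,\dots,j_\ell$. We have

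$$f_{s-1}(\xi')-f_{s-1}(\xi)=\frac{\operatorname{Cov}(f_s,h_s\mid\xi)}{\mathbb E[h_s\mid\xi]}. \tag{19}$$

Assume that $f_s$ is not constant. By uniqueness of Laplace transforms, the conditional expectations of $f_s$ and $h_s$ both depend on $\theta_{j_s}$. Their derivatives are analytic, so the product of the derivatives is not identically zero. By (11), some evidence at $j_s$ makes (19) nonzero.

Working down the chain, we obtain a nonconstant $f_0$. Its expectation depends on $\theta_k$, a contradiction.

*Step 4. Conclusion.*

By step 3 and analyticity, $\partial_{\theta_k}\mathbb Ef\cdot\partial_{\theta_k}\mathbb Eg\ne0$ for a dense set of evidence on $T$. For such evidence, (18) and lemma 3 show that $x_k$ is Gaussian. Now clamp $T\setminus k$ to $a$. Weak limits of Gaussian laws are Gaussian, so the conditional law of $x_k$ given $a_{V\setminus k}$ is Gaussian. It is nondegenerate because $\mathcal X_k$ has at least two points.

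This holds for every $k$ and every regular $a$. Hence every $\psi_k$ has a positive $C^2$ density on $\mathbb R$, and the regular configurations are dense in $\mathbb R^N$. By continuity, the log density $\Phi$ of the model is a polynomial of degree at most two in each variable separately. Interpolating one variable at a time shows that $\Phi$ is a polynomial. Its mixed second derivatives are bounded, hence constant. So $\Phi$ has total degree at most two. $\square$

## 7 A Non-Gaussian Family

The Gaussian algorithm of [16] perturbs only the biases $\theta$. If exactness is required under these perturbations alone, there are further examples.

Let $B$ be a matrix with zero diagonal and $\sum_j|B_{ij}|<1$ for all $i$. Let $q_i$ be positive densities, each bounded by a multiple of a Gaussian density. Consider

$$P_\theta(x)\propto e^{\theta\cdot x}\prod_iq_i\Big(x_i-\sum_jB_{ij}x_j\Big), \tag{20}$$

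with one factor $\alpha_i$ for each $i$. As usual in directed models, we allow messages that cannot be normalized.

**Theorem 4** *For every $\theta$, BP on (20) has a fixed point with normalizable beliefs and exact means. Along these fixed points, the LR cumulants of all orders are exact.*

**Proof:** Let $\lambda=(I-B^T)^{-1}\theta$, so that $\theta\cdot x=\lambda\cdot(I-B)x$. Moving these linear terms into the factors changes no beliefs, and tilts each $q_i$ by $\lambda_i$. It therefore suffices to treat $\theta=0$.

Let $\epsilon_i$ have density $q_i$. Consider the distributional equations

$$X_i\overset d=\epsilon_i+\sum_jB_{ij}X_j ,$$

with independent terms on the right. Unrolling them with independent copies of the $\epsilon_j$ gives series that converge in $L^1$ and solve the equations. Let $\pi_i$ be the density of $X_i$.

Set $m_{\alpha_ii}=\pi_i$, and $m_{\alpha_ij}=1$ for $j\ne i$. Then $n_{i\alpha_i}=1$ and $n_{j\alpha_i}=\pi_j$. The update towards $i$ is the distributional equation. The update towards $j\ne i$ is constant because $q_i$ integrates to one. This is a fixed point with $b_i=\pi_i$.

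Its means solve $\mu=\mathbb E\epsilon+B\mu$. So do the true means, because $(I-B)x$ has the law of $\epsilon$. Differentiating in $\theta$ gives the last claim. $\square$

For acyclic $B$ this is the familiar forward propagation of means, but theorem 4 also allows feedback. Take a cycle with $N\ge3$, $B_{i,i-1}=u$ for some $0<u<1$, and identical $q_i$. At $\theta=0$ the true variances exceed the BP variances by the factor $(1+u^N)/(1-u^N)$, and LR repairs this error exactly.

If $(-\log q_i)''$ is continuous, nonconstant and bounded between positive constants, this is a non-Gaussian pairwise model satisfying (II). It is exact for all biases, yet by theorem 3 some Gaussian measurement makes it inexact.

## 8 Discussion

For positive discrete models, the Bethe approximation is the cumulant generating function of a distribution on the states only when it is exact, and it is exact for all evidence only on forests. The inconsistent LR variances studied in [9, 18] and the asymmetric conditioning estimates reported in [16] are therefore unavoidable. Every such model with a cycle of prime factors exhibits them for some evidence. For real variables, within the class of section 6, the two classical guarantees of BP are the only ones that survive Gaussian measurements.

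Several cases remain open. Theorem 1 uses positivity and does not cover hard constraints. We proved theorem 2 only at zero field, and do not know whether order four suffices for Ising models with fields. Theorem 3 excludes factors that share two variables, where (18) is replaced by a sum of covariances that may cancel. Finally, we have not classified the models that are exact for all biases. In particular, we do not know whether a loopy model with bilinear couplings can have this property without being Gaussian.
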